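# On the Capture Radius of Full LOLA for Convex-Concave Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a minmax problem, the minimizer can try to anticipate its opponent by differentiating through the opponent's next gradient step. This is the principle of Learning with Opponent-Learning Awareness (LOLA) [2] and of unrolled adversarial training [3]. The anticipation relies on the mixed Hessian at a single point, which need not describe the function over a whole step. We determine when this defeats the method on convex-concave problems.

Our starting point is Chinchilla's note on Full LOLA [1], the version of LOLA in which the anticipated cost is not linearized. Theorems 1 and 2 of [1] assert that all limit points are stationary, for small constant steps and for an Armijo rule, without convexity. Theorem 3 of [1] asserts that an isolated local minmax captures the iterates from a neighborhood of unspecified size.

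Letcher [4] and Hsieh, Mertikopoulos and Cevher [5] proved that many minmax algorithms can cycle, and [4] covers LOLA. Their examples use nonconvexity. On strongly convex-strongly concave problems with condition number $\kappa$, gradient methods converge globally. Up to logarithms, simultaneous gradient descent ascent takes $\Theta(\kappa^2)$ iterations, its alternating version takes $O(\kappa^{3/2})$, and an extrapolated version takes $\Theta(\kappa)$ [6].

Less is known about methods that use the mixed Hessian. The closest result we know concerns Competitive Gradient Descent (CGD) [7, Corollary 2.2.1]. Let $\mu$ be the strong convexity-concavity constant, $\rho$ the Lipschitz constant of the Hessian, and $G$ the initial gradient norm. Without a lower bound on the mixed Hessian, that result requires a step of order at most $\mu/(\rho G)$. Local and diminishing-step guarantees for a generalization of CGD appear in [8].

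**Statement of Contributions:** We study unconstrained convex-concave problems with Hessian bounded by $L$, and constant scalar steps $\alpha$ and $\beta$ for the two players.

In Section 3 we construct smooth, strongly convex-strongly concave functions on which Full LOLA has an attracting cycle. The cycle can pass the Armijo tests of [1], so Theorems 1 and 2 of [1] fail even in this class.

In Section 4 we prove that the construction is optimal up to absolute constants, for every pair $\alpha,\beta\le 1/(10L)$. For equal steps, the largest step that guarantees convergence has order

$$\min\Big\{\frac1L,\ \max\Big\{\frac{\mu}{L^2},\ \frac1{\sqrt{\rho G}}\Big\}\Big\}.$$

For $\kappa=L/\mu\ge4$ and $\varepsilon\le1/2$, the worst-case number of iterations needed to reach gradient norm $\varepsilon G$, with the best constant steps, is

$$\Theta\Big(\min\Big\{\kappa^2,\ \kappa+\frac{\sqrt{\rho G}}{\mu}\Big\}\log\frac1\varepsilon\Big).$$

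The same arguments replace the restriction $\mu/(\rho G)$ for CGD by $1/\sqrt{\rho G}$, which is sharp for steps well above $\mu/L^2$. Longer proofs are collected in the Appendix.

**Notation:** We write $z=(x,y)$. A prime on a vector or matrix denotes transposition. Norms are Euclidean or the induced operator norms. The symbols $\nabla_xf$ and $\nabla_yf$ denote partial gradients, and $\nabla_{xy}f$ has entries $\partial_{x_i}\partial_{y_j}f$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Problem statement

We consider the problem

$$\min_{x\in\mathbb R^{n_x}}\ \max_{y\in\mathbb R^{n_y}} f(x,y).$$

### 2.1 Convex-concave functions

**Definition 1 (Function class)** *Let $L>0$, $0\le\mu\le L$ and $0<\rho\le\infty$. The class $\mathcal F(\mu,L,\rho)$ consists of the $C^2$ functions, in any dimensions, such that*

$$\nabla_{xx}f\succeq\mu I,\qquad \nabla_{yy}f\preceq-\mu I,\qquad \|\nabla^2f\|\le L,$$

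*and $\nabla^2f$ is $\rho$-Lipschitz. The last condition is void when $\rho=\infty$.* □

The stationary points of such a function are its saddle points. When $\mu>0$ there is exactly one, denoted by $z^*$.

### 2.2 Full LOLA and its capture radius

Fix $\alpha,\beta>0$. Let $\hat y=y+\beta\nabla_yf(x,y)$ and $\hat f(x,y)=f(x,\hat y)$, so that

$$\nabla_x\hat f(x,y)=\nabla_xf(x,\hat y)+\beta\,\nabla_{xy}f(x,y)\,\nabla_yf(x,\hat y).\tag{1}$$

Full LOLA is the iteration

$$x^{k+1}=x^k-\alpha\nabla_x\hat f(x^k,y^k),\qquad y^{k+1}=y^k+\beta\nabla_yf(x^{k+1},y^k).\tag{2}$$

In the terminology of [1], it has scaling matrices $A=I/\alpha$ and $B=I/\beta$ and unit step lengths. If $\beta L\le1/10$, then (1) gives, at every point,

$$\|\nabla_x\hat f-\nabla_xf\|\le\beta L(2+\beta L)\|\nabla_yf\|\le2.1\,\beta L\|\nabla_yf\|.\tag{3}$$

Throughout, we write

$$\gamma=\min\{\alpha,\beta\},\qquad R(z)=\big(\alpha\|\nabla_xf(z)\|^2+\beta\|\nabla_yf(z)\|^2\big)^{1/2}.$$

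**Definition 2 (Capture radius)** *The capture radius $R^*$ is the supremum of the numbers $r\ge0$ with the following property: for all $f\in\mathcal F(\mu,L,\rho)$ and all $z^0$ with $R(z^0)\le r$, every limit point of (2) is stationary.* □

## 3 Obtaining attracting cycles

A periodic orbit is called attracting if all trajectories starting in some neighborhood of it converge to it.

**Theorem 1 (Attracting cycles)** *There are absolute constants $c,C>0$ with the following property. Suppose that $\rho<\infty$ and*

$$\alpha,\beta\le\frac2L,\qquad \mu\le c\gamma L^2,\qquad r\ge\frac{C}{\alpha\sqrt\beta\,\rho}.$$

*Then there is a $C^\infty$, strongly convex-strongly concave function $f\in\mathcal F(\mu,L,\rho)$ on $\mathbb R^2\times\mathbb R^2$ for which (2) has an attracting periodic orbit. At each point of the orbit,*

$$R=r,\qquad \frac12\le\frac{\alpha\|\nabla_xf\|^2}{\beta\|\nabla_yf\|^2}\le2.\qquad\square\tag{4}$$

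We start from an almost bilinear function, whose iterates rotate around the saddle point, and alter its mixed Hessian near the vertices of a regular polygon. The last term of (1) then pushes the iterates outward.

This alteration alone would destroy convexity and concavity. We restore them by adding curvature on thin strips in $x$ and on small discs in $y$. The added curvature damps the rotation, so these regions must be narrow, and their width determines $\rho$.

Goujaud, Taylor and Dieuleveut [9] used cycles on roots of unity, and rescaling to control higher derivatives, for the heavy-ball method. The observation that a Hessian at one point can be uninformative is made in [7] for the diagonal blocks. Here we exploit it for the mixed block, within the convex-concave class and at the optimal scale.

The Armijo tests of [1] for a step (2) from $(x,y)$ to $(x^+,y^+)$ are

$$\begin{aligned}
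f(x^+,y^+)-\hat f(x,y)&\le\sigma_x\,(x^+-x)'\nabla_x\hat f(x,y),\\
f(x^+,y^+)-f(x^+,y)&\ge\sigma_y\,(y^+-y)'\nabla_yf(\tilde x,y).
\end{aligned}\tag{5}$$

Equation (9b) of [1] has $\tilde x=x$, while its Algorithm 1 has $\tilde x=x^+$. We cover both.

**Corollary 1 (Failure of the Armijo rule)** *Fix $\alpha,\beta>0$ and $\sigma_x,\sigma_y\in(0,1)$. For all sufficiently small $L$, both inequalities (5) hold strictly on a neighborhood of the cycle of Theorem 1.* □

The line search therefore accepts its first trial step forever, on an open set of initial points, and no limit point of these trajectories is stationary. This contradicts Theorem 2 of [1]. The step size conditions in Theorem 1 of [1] also hold when $L$ is small, so that theorem fails too.

**Remark 1 (The gap in the earlier proofs)** *Both proofs in [1] infer from the existence of a limit point that $f(x^{k+1},y^{k+1})-f(x^{k+1},y^k)$ tends to zero, at least along a subsequence. On our cycle this difference is a positive constant, which the move of the minimizer cancels exactly.* □

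## 4 Sharp convergence guarantees

### 4.1 The capture radius

Taylor's formula bounds the error in predicting $\nabla_xf$ after a step $q$ in $y$ by $\rho\|q\|^2/2$. That bound ignores concavity. The following one shows that a large error forces the function to be curved along the step.

**Proposition 1 (Prediction error)** *Let $f$ be concave in $y$, with $\rho$-Lipschitz Hessian. For all $x,y,q$,*

$$\|\nabla_xf(x,y)+\nabla_{xy}f(x,y)q-\nabla_xf(x,y+q)\|^2\le4\rho\|q\|\,D(x),$$

*where $D(x)=f(x,y)+\nabla_yf(x,y)'q-f(x,y+q)$.* □

*Proof.* Fix $y$ and $q$. By concavity, $D\ge0$ everywhere, and the vector on the left is $\nabla D(x)$. As functions of $x$, both $\nabla_xf(x,y)-\nabla_xf(x,y+q)$ and $\nabla_{xy}f(x,y)q$ are $\rho\|q\|$-Lipschitz. So $\nabla D$ is $\Lambda$-Lipschitz with $\Lambda=2\rho\|q\|$. For $q\neq0$,

$$0\le D\big(x-\nabla D(x)/\Lambda\big)\le D(x)-\|\nabla D(x)\|^2/(2\Lambda).\qquad\blacksquare$$

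The last step is the classical inequality of Glaeser [10], applied to one player's Bregman divergence as a function of the other player's variable. As in [7], we measure progress by the gradient norm. As in [6, 11], we use convexity and concavity separately, which gives more than monotonicity of the joint gradient field.

**Theorem 2 (Convergence)** *Let $f\in\mathcal F(\mu,L,\rho)$ and $\alpha,\beta\le1/(10L)$.*

*(a) If $\alpha\sqrt\beta\,\rho R(z^0)\le1/20$, or if $\alpha\le\mu/(32L^2)$, then*

$$R(z^{k+1})^2\le(1-\mu\gamma/2)\,R(z^k)^2\qquad\text{for all }k.$$

*Moreover, every limit point is stationary, including when $\mu=0$.*

*(b) If $\beta\le\mu/(32L^2)$, then from every initial point $\|z^k-z^*\|^2$ is at most $(1-\mu\gamma/2)^k$ times a constant independent of $k$.* □

Theorems 1 and 2 immediately give matching bounds, whatever the ratio of the two steps.

**Corollary 2 (Capture radius)** *Let $\alpha,\beta\le1/(10L)$ and $\rho<\infty$. If $\gamma\le\mu/(32L^2)$, then $R^*=\infty$. If $\gamma\ge\mu/(cL^2)$, then*

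$$\frac1{20\,\alpha\sqrt\beta\,\rho}\le R^*\le\frac C{\alpha\sqrt\beta\,\rho}.\qquad\square$$

In the second regime, the order of the radius depends on neither $\mu$ nor $L$.

### 4.2 The best constant step sizes

Fix $G>0$ and $\varepsilon>0$. Let $T(\alpha,\beta)$ be the least $k$ such that $\min_{j\le k}\|\nabla f(z^j)\|\le\varepsilon G$ for all $f\in\mathcal F(\mu,L,\rho)$ and all $z^0$ with $\|\nabla f(z^0)\|\le G$. Set $T(\alpha,\beta)=\infty$ if there is no such $k$.

**Theorem 3 (Iteration complexity)** *Let $\mu>0$, $\kappa=L/\mu\ge4$, $0<\rho\le\infty$ and $0<\varepsilon\le1/2$. Then*

$$\inf_{\alpha,\beta>0}T(\alpha,\beta)=\Theta\Big(\min\Big\{\kappa^2,\ \kappa+\frac{\sqrt{\rho G}}\mu\Big\}\log\frac1\varepsilon\Big).\qquad\square$$

When $\rho G\le L^2$, Full LOLA matches the order $\kappa$ of the extrapolated method of [6]. When $\rho G\ge\kappa^2L^2$, it has the order $\kappa^2$ of simultaneous gradient descent ascent.

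Replacing $\hat f$ by $f$ in (2) gives alternating gradient descent ascent, whose bound $O(\kappa^{3/2})$ holds for all $\rho$ [6]. Anticipating the opponent can therefore worsen the optimally tuned complexity by a factor of at least $\sqrt\kappa$, up to logarithms.

**Remark 2 (A convergent step size rule)** *The lower bound concerns constant steps. For $\mu>0$ and $\rho<\infty$, one may instead use*

$$\alpha^k=\beta^k=\min\{1/(10L),\ (20\rho G_k)^{-1/2}\},\qquad G_k=\|\nabla f(z^k)\|.$$

*Theorem 2(a), applied to one step, gives $\sqrt{G_{k+1}}\le(1-\mu\alpha^k/8)\sqrt{G_k}$. While the second term attains the minimum, $\sqrt{G_k}$ drops by at least $\mu/(8\sqrt{20\rho})$ per step. So this rule converges from every initial point, and reaches $G_k\le\varepsilon G_0$ in $O(\sqrt{\rho G_0}/\mu+\kappa\log(1/\varepsilon))$ steps for $\varepsilon\le1/2$.* □

### 4.3 Competitive Gradient Descent

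CGD [7] moves from $(x,y)$ to $(x+p,y+q)$, where

$$p=-\alpha(\nabla_xf+Mq),\qquad q=\alpha(\nabla_yf+M'p),\qquad M=\nabla_{xy}f,\tag{6}$$

and all derivatives are taken at $(x,y)$. It has the same square-root threshold.

**Theorem 4 (Threshold for CGD)** *Let $\rho<\infty$.*

*(a) Suppose that $\mu I\preceq\nabla_{xx}f\preceq LI$ and $\mu I\preceq-\nabla_{yy}f\preceq LI$ with $\mu\ge0$, and that $\nabla^2f$ is $\rho$-Lipschitz. No bound on $\nabla_{xy}f$ is assumed. If $\alpha\le1/(4L)$ and $\alpha^2\rho\|\nabla f(z^0)\|\le1/8$, then CGD satisfies*

$$\|\nabla f(z^{k+1})\|^2\le(1-\alpha\mu)\|\nabla f(z^k)\|^2\qquad\text{for all }k.$$

*(b) There are absolute constants $c,C>0$ such that, if $\alpha\le2/L$, $\mu\le c\alpha L^2$ and $\alpha^2\rho G\ge C$, then CGD has a periodic orbit with $\|\nabla f\|=G$ for some $f\in\mathcal F(\mu,L,\rho)$.* □

## 5 Conclusion

The stationarity guarantees stated in [1] fail even for strongly convex-strongly concave functions. On unconstrained convex-concave problems with steps at most $1/(10L)$, stationarity of limit points is restored if one step is at most a small multiple of $\mu/L^2$, or if the initial weighted gradient is at most a small multiple of $1/(\alpha\sqrt\beta\rho)$. Neither condition can be weakened by more than an absolute factor.

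These are worst-case statements. The examples depend on the step sizes, and their basins of attraction are open but may be small. Our lower bound does not cover general time-varying steps or Newton-type scaling matrices.

## Appendix - Proofs of Theorems

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. In the constructions we identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. All derivatives are real derivatives.

**Lemma 1 (Concentrated curvature)** *For $K>0$ and $0<\delta\le1/6$ there is a smooth function $Q:\mathbb R^2\to\mathbb R$ that vanishes for $|\eta|\ge1/3$, satisfies $\nabla Q(\eta)=K\eta$ for $|\eta|\le\delta$, and everywhere obeys*

$$|\nabla Q(\eta)|\le K|\eta|,\qquad -O(K\delta)I\preceq\nabla^2Q\preceq KI,\qquad\|\nabla^3Q\|=O(K/\delta).\qquad\square$$

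*Proof.* Let $j(t)=\int_0^t\chi(s/(2\delta))\,ds$. Then $0\le j(t)\le\min\{t,2\delta\}$, and $j(t)=t$ on $[0,\delta]$. Put

$$Q(\eta)=\phi(|\eta|),\qquad\phi(t)=-K\int_t^\infty j(s)\chi(3s)\,ds.$$

The eigenvalues of $\nabla^2Q$ at radius $t$ are $\phi'(t)/t\in[0,K]$ and

$$\phi''(t)=K\chi(t/(2\delta))\chi(3t)+3Kj(t)\chi'(3t)\in[-O(K\delta),K].$$

The third derivative of $Q$ vanishes for $t<\delta$. For $t\ge\delta$ it is $O(|\phi'''|+|\phi''|/t+|\phi'|/t^2)=O(K/\delta)$. ■

### Proof of Theorem 1 (Attracting cycles)

We choose three absolute constants in order: $K_0$ large, then $c_0$ small, then $\epsilon_0$ small. The $O(\cdot)$ estimates below hold once $\epsilon_0$ is small enough, with constants independent of all three. The constants $C_1,C_2$ may depend on $K_0$ and $c_0$, but not on $\epsilon_0$.

*Step 1: parameters.* Set

$$N=\Big\lceil\frac{2\pi}{\epsilon_0L\sqrt{\alpha\beta}}\Big\rceil,\quad\theta=\frac{2\pi}N,\quad\omega=e^{i\theta},\quad\ell=\frac\theta{\sqrt{\alpha\beta}},\quad K=K_0\ell,\quad\delta=c_0\alpha\ell.$$

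Then $\epsilon_0L/2\le\ell\le\epsilon_0L$, and each of $\theta,\alpha\ell,\beta\ell$ is at most $2\epsilon_0$.

Take $Q$ from Lemma 1. Since $K\delta=K_0c_0\alpha\ell^2$, we can choose $c_0\le1/32$ so that

$$\nabla^2Q\succeq-\tfrac1{12}\alpha\ell^2I.\tag{7}$$

Define $P:\mathbb R\to\mathbb R$ by $P''(t)=K\chi(t/(2\delta))$ and $P(t)=0$ for $t\le-2\delta$. For small $\epsilon_0$ we have $\theta^2+\beta K\le1$ and $0\le P'(0)\le2K\delta\le\ell$.

Define the complex numbers

$$Y=\frac\omega{\omega-1+\theta^2},\qquad\hat Y=Y+1-\theta^2Y,\qquad H=1-\theta^2\hat Y-\beta\nabla Q(1-\omega).$$

They satisfy

$$\omega Y=Y+\omega-\theta^2Y,\qquad\hat Y-\omega Y=1-\omega.\tag{8}$$

Both $Y$ and $\hat Y$ equal $-i/\theta+O(1)$, and $H=1+O(\theta)$.

We choose real numbers $b>0$ and $m$ such that

$$\omega-1=-\theta^2-\alpha\beta b\,\big[P'(0)+b(\hat Y+H)+m\operatorname{Re}H\big].\tag{9}$$

The imaginary part of (9) reads

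$$\sin\theta=-\alpha\beta b^2\operatorname{Im}(\hat Y+H)=\alpha\beta b^2\big(1/\theta+O(1)\big).$$

It determines $b=\ell(1+O(\theta))$. The real part then determines $m$. Since $\cos\theta-1+\theta^2=O(\alpha\beta\ell^2)$ and $\operatorname{Re}(\hat Y+H)=O(1)$, we get $m=O(\ell)$.

The orbit will be $z^k=(x^k,y^k)=(\omega^kX,\omega^kY)$, where $X=1/(\beta b)$. Note that

$$X(1-\cos\theta)=\tfrac12\alpha\ell(1+O(\theta))\ge8\delta,\qquad|\omega-1||Y|=1+O(\theta).\tag{10}$$

*Step 2: the function.* Let

$$\begin{aligned}
S(t,\eta)&=m\,t\,(\operatorname{Re}\eta)\,\chi(t/\delta)\,\chi(|\eta|/\delta),\\
U(x,y)&=P(\operatorname{Re}x-X)-Q(y-Y)+S(\operatorname{Re}x-X,\ y-Y),\\
f_0(x,y)&=\frac{\beta\ell^2}2|x|^2+b\langle x,y\rangle-\frac{\alpha\ell^2}2|y|^2+\sum_{k=0}^{N-1}U(\omega^{-k}x,\omega^{-k}y).
\end{aligned}$$

The second derivatives of $S$ are $O(\ell)$ and its third derivatives are $O(\ell/\delta)$. Fix $K_0\ge2$ large enough that $\|\nabla^2S\|\le K$.

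On the support of $S$ we have $P''=K$ and $\nabla^2Q=KI$. Together with (7), this gives $\nabla_{xx}U\succeq0$ and $\nabla_{yy}U\preceq\alpha\ell^2I/12$ everywhere. Also, $\nabla_{yy}U$ vanishes for $|y-Y|\ge1/3$, and the discs of radius $1/3$ around the points $y^k$ are disjoint by (10). Hence

$$\nabla_{xx}f_0\succeq\beta\ell^2I,\qquad\nabla_{yy}f_0\preceq-\tfrac12\alpha\ell^2I.\tag{11}$$

Every $x$ belongs to at most two of the strips $|\langle\omega^k,x\rangle-X|<2\delta$. Indeed, a point in one of them has $|x|\ge X/2$ by (10). Among any three roots $\omega^k$, two lie in the same closed half-plane bounded by the line $\mathbb Rx$. Their angles with $x$ lie in $[0,\pi]$ and differ by at least $\theta$. Their inner products with $x$ therefore differ by at least $|x|(1-\cos\theta)\ge4\delta$, so $x$ cannot be in both strips.

At any point, then, at most two $P$ terms, one $Q$ term and one $S$ term contribute to the second and third derivatives. Since $K/\delta=K_0/(c_0\alpha)$, we obtain

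$$\|\nabla^2f_0\|\le C_1\ell,\qquad\|\nabla^3f_0\|\le C_1/\alpha.\tag{12}$$

*Step 3: the orbit.* The function $f_0$ is invariant under $(x,y)\mapsto(\omega x,\omega y)$, so it suffices to check that (2) sends $z^0$ to $z^1$.

By (10), only the $k$-th $P$ and $S$ terms can be nonzero when $x$ is near $x^k$. Only the $k$-th $Q$ and $S$ terms can be nonzero when $|y-y^k|<1/3$. By (8), $|\hat Y-y^1|\le\theta$. In particular, all $S$ terms vanish near $(X,\hat Y)$ and near $(\omega X,Y)$. Writing $e_1=(1,0)'$, we find

$$\begin{aligned}
\beta\nabla_yf_0(X,Y)&=1-\theta^2Y,&\nabla_{xy}f_0(X,Y)&=bI+me_1e_1',\\
\beta\nabla_yf_0(X,\hat Y)&=H,&\nabla_xf_0(X,\hat Y)&=\beta\ell^2X+P'(0)+b\hat Y,\\
\beta\nabla_yf_0(\omega X,Y)&=\omega-\theta^2Y.
\end{aligned}$$

The anticipated point at $z^0$ is thus $\hat Y$, and

$$x^+=X-\alpha\big[\beta\ell^2X+P'(0)+b(\hat Y+H)+m\operatorname{Re}H\big].$$

Multiplying (9) by $X$ shows that $x^+=\omega X$. Then (8) gives $y^+=\omega Y$.

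Since $\nabla_xf_0(z^0)=bY+O(\ell)$, we also have

$$\alpha|\nabla_xf_0(z^k)|^2=\frac{1+O(\theta)}\beta,\qquad\beta|\nabla_yf_0(z^k)|^2=\frac{1+O(\theta)}\beta.\tag{13}$$

*Step 4: attraction.* For a small $\delta_1>0$, let

$$Z(\xi,\eta)=\frac{|\xi|^2\operatorname{Re}\eta}{2\alpha\operatorname{Re}H}\,\chi\Big(\frac{\|(\xi,\eta)\|}{\delta_1}\Big),\qquad f_1=f_0+\sum_{k=0}^{N-1}Z(\omega^{-k}x-X,\ \omega^{-k}y-Y).$$

We have $\|\nabla^2Z\|=O(\delta_1/\alpha)$ and $\|\nabla^3Z\|=O(1/\alpha)$. Choose $\delta_1$ so that $\|\nabla^2Z\|\le\gamma\ell^2/4$, and so that the added terms have disjoint supports avoiding $(X,\hat Y)$ and $(\omega X,Y)$.

The first two derivatives of $Z$ vanish at zero, so Step 3 remains valid for $f_1$. By (11) and (12),

$$f_1\in\mathcal F(\gamma\ell^2/4,\ \Lambda,\ C_2/\alpha),\qquad\Lambda=C_2\ell.$$

Take $\epsilon_0$ small enough that $\Lambda\le L$ and $\alpha\Lambda,\beta\Lambda\le1/12$.

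Let $(\xi,\eta)\mapsto(\xi^+,\eta^+)$ be the derivative of (2) at $z^0$. Since $f_0$ is quadratic near $z^0$, the derivative of $\nabla_{xy}f_1$ in the direction $(\xi,\eta)$ is $\xi e_1'/(\alpha\operatorname{Re}H)$. In the update of $x$, this matrix is applied to $-\alpha H$. The result is $-\xi$, which cancels the derivative of $x$ itself.

The remaining terms come from the two gradients evaluated at $(x,\hat y)$. The map $(x,y)\mapsto(x,\hat y)$ has derivative of norm at most $1+\beta\Lambda\le2$. Therefore

$$|\xi^+|\le2\alpha(\Lambda+\beta\Lambda^2)\|(\xi,\eta)\|\le\tfrac12\max\{|\xi|,|\eta|\}.$$

Near $(\omega X,Y)$ we have $\nabla_yf_1=bx-\alpha\ell^2y-K(y-Y)$, so

$$\eta^+=(1-\theta^2-\beta K)\eta+\beta b\,\xi^+.$$

As $b\le K$, it follows that $|\eta^+|\le(1-\beta K/2)\max\{|\xi|,|\eta|\}$.

The derivative is thus a strict contraction in the norm $\max\{|\xi|,|\eta|\}$. This norm is rotation invariant, so the same holds at every $z^k$. The orbit is attracting and has arbitrarily small forward-invariant neighborhoods.

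*Step 5: scaling.* By (13), the ratio bound in (4) holds, and the value $R_0$ of $R$ on the orbit is at most $2/\sqrt\beta$. Put $s=r/R_0$ and $f(z)=s^2f_1(z/s)$.

This multiplies trajectories and gradients by $s$ and preserves the Hessian bounds. The Lipschitz constant of the Hessian becomes at most $C_2/(\alpha s)\le2C_2/(\alpha\sqrt\beta\,r)$. The theorem follows with $C=2C_2$ and $c=\epsilon_0^2/16$. ■

### Proof of Corollary 1 (Failure of the Armijo rule)

Let $\lambda=L\max\{\alpha,\beta\}\le1/10$. Let $g$ and $h$ be the gradients in $x$ and $y$ at a point $(x,y)$ of the cycle. By (4),

$$\beta L\|h\|\le2\lambda\|g\|,\qquad\alpha L\|g\|\le2\lambda\|h\|.$$

By (3), $x^+-x=-\alpha(g+O(\lambda\|g\|))$. Applying (3) again shows that $\nabla_x\hat f(\cdot,y)=g+O(\lambda\|g\|)$ on the whole segment $[x,x^+]$. Since $f(x^+,y^+)=\hat f(x^+,y)$, the two sides of the first test are

$$-\alpha\|g\|^2(1+O(\lambda))\qquad\text{and}\qquad-\sigma_x\alpha\|g\|^2(1+O(\lambda)).$$

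Similarly, $y^+-y=\beta(h+O(\lambda\|h\|))$, and $\nabla_yf(x^+,\cdot)=h+O(\lambda\|h\|)$ on $[y,y^+]$. For either choice of $\tilde x$, the two sides of the second test are

$$\beta\|h\|^2(1+O(\lambda))\qquad\text{and}\qquad\sigma_y\beta\|h\|^2(1+O(\lambda)).$$

Both tests hold strictly when $\lambda$ is small, and by continuity they hold nearby. ■

### The four corners of a step

The convergence proofs share the following notation. For a step from $(x,y)$ to $(x^+,y^+)=(x+p,y+q)$, let $(g,h)$ and $(g^+,h^+)$ be the gradients at the two ends. Put $\Delta g=g^+-g$, $\Delta h=h^+-h$, $M=\nabla_{xy}f(x,y)$, and

$$\begin{aligned}
u&=\nabla_xf(x,y^+)-g,&a_x&=\Delta g-u,&e_x&=Mq-u,\\
v&=\nabla_yf(x^+,y)-h,&a_y&=\Delta h-v,&e_y&=M'p-v.
\end{aligned}$$

Also put $w=\nabla_yf(x,y^+)-h$ and $\Gamma=p'\Delta g-q'\Delta h$. The Bregman divergences along the four edges are

$$\begin{aligned}
D_1&=f(x,y)+h'q-f(x,y^+),&D_2&=f(x^+,y)-f(x,y)-g'p,\\
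D_3&=f(x,y^+)-f(x^+,y^+)+p'g^+,&D_4&=f(x^+,y^+)-f(x^+,y)-q'h^+.
\end{aligned}$$

**Lemma 2 (Four corners)** *Suppose that $\nabla_{xx}f$ and $-\nabla_{yy}f$ lie between $\mu I$ and $LI$, with $\mu\ge0$. Then $\Gamma=D_1+D_2+D_3+D_4$, and*

$$D_1,D_4\ge\tfrac\mu2\|q\|^2,\qquad D_2,D_3\ge\tfrac\mu2\|p\|^2,$$

$$\|w\|^2\le2LD_1,\qquad\|a_x\|^2\le2LD_3,\qquad\|a_y\|^2\le2LD_4.$$

*If $\nabla^2f$ is $\rho$-Lipschitz, then also $\|e_x\|^2\le4\rho\|q\|D_1$ and $\|e_y\|^2\le4\rho\|p\|D_2$.* □

*Proof.* The identity follows by addition, and the lower bounds follow from strong convexity and concavity. A convex function $\phi$ with $L$-Lipschitz gradient satisfies [12, Theorem 2.1.5]

$$\|\nabla\phi(a)-\nabla\phi(b)\|^2\le2L\big(\phi(a)-\phi(b)-\nabla\phi(b)'(a-b)\big).$$

Apply this to $-f(x,\cdot)$, $f(\cdot,y^+)$ and $-f(x^+,\cdot)$. The bound on $e_x$ is Proposition 1. The bound on $e_y$ is Proposition 1 for $-f$ with the players exchanged. ■

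### Proof of Theorem 2 (Convergence)

*Part (a), length of a step.* Write $R=R(x,y)$. By (3), $\|p+\alpha g\|/\sqrt\alpha\le0.21R$, so $\|p\|/\sqrt\alpha\le1.21R$. Since $q=\beta(h+v)$ and $\|v\|\le L\|p\|$, we get $\|q-\beta h\|/\sqrt\beta\le0.121R$.

The vector $(p/\sqrt\alpha,\ q/\sqrt\beta)$ is therefore within $R/4$ of a vector of norm $R$. Consequently

$$\|q\|\le\tfrac54\sqrt\beta R,\qquad\Gamma\ge\mu(\|p\|^2+\|q\|^2)\ge\tfrac12\mu\gamma R^2.\tag{14}$$

*Prediction error.* Either hypothesis of (a), taken at the current point, implies

$$2\alpha\|e_x\|^2\le\tfrac12D_1.\tag{15}$$

Under the first hypothesis, (14) gives $\alpha\rho\|q\|\le1/16$, and Lemma 2 applies. Under the second, $\|e_x\|\le2L\|q\|$ gives $2\alpha\|e_x\|^2\le\mu\|q\|^2/4\le D_1/2$.

*Decrease of $R$.* Because $\hat y=y^+-\beta v$, the two gradients at $(x,\hat y)$ differ from $g+u$ and $h+w$ by at most $\beta L\|v\|$ each. Moreover, $\beta Mh=u+e_x-\beta Mv$. Substituting in (1) gives

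$$p=-\alpha(g+2u+e_x+s),\qquad q=\beta(h+v),\qquad\|s\|\le\beta L(3\|v\|+\|w\|).\tag{16}$$

Expand the squares in $R(z^+)^2$, eliminate $g$ and $h$ using (16), and substitute $u=\Delta g-a_x$ and $\Delta h=v+a_y$. This yields

$$\begin{aligned}
R(z^+)^2-R^2&=-2\Gamma+\alpha\big[-3\|\Delta g\|^2+2(2a_x-e_x-s)'\Delta g\big]+\beta\big[\|a_y\|^2-\|v\|^2\big]\\
&\le-2\Gamma-\alpha\|\Delta g\|^2-\beta\|v\|^2+4\alpha\|a_x\|^2+\beta\|a_y\|^2+2\alpha\|e_x\|^2+2\alpha\|s\|^2.
\end{aligned}$$

The inequality uses $2t'\Delta g\le2\|\Delta g\|^2+\|t\|^2/2$ with $t=2a_x-e_x-s$.

By Lemma 2 and $\alpha L,\beta L\le1/10$, we have $4\alpha\|a_x\|^2\le D_3$, $\beta\|a_y\|^2\le D_4$, and

$$2\alpha\|s\|^2\le36\alpha\beta^2L^2\|v\|^2+8\alpha\beta^2L^3D_1\le\tfrac12\beta\|v\|^2+\tfrac12D_1.$$

Together with (15), these bounds give

$$R(z^+)^2\le R^2-\Gamma-\alpha\|\Delta g\|^2-\tfrac12\beta\|v\|^2.\tag{17}$$

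Thus $R$ does not increase, and the hypothesis holds at every iterate by induction. The stated rate follows from (14).

*Limit points.* Summing (17) shows that $\Gamma$, $\Delta g$ and $v$ tend to zero along the sequence. By Lemma 2, (15) and (16), so do $a_x,a_y,w,e_x,s$, and hence $u$ and $\Delta h$. Therefore

$$\nabla f(z^{k+1})-\nabla f(z^k)\to0,\qquad z^{k+1}-z^k=(-\alpha g^k,\ \beta h^k)+o(1).\tag{18}$$

Let $\bar z$ be a limit point, with gradient $(\bar g,\bar h)$. Shift a subsequence converging to $\bar z$ by a fixed integer $j\ge1$. By (18) and continuity, the gradient at $\bar z+j(-\alpha\bar g,\beta\bar h)$ is again $(\bar g,\bar h)$.

The inequality $\Gamma\ge0$ holds between any two points. Apply it to this point and $z^k$, divide by $j$, and let $j\to\infty$. We obtain

$$\alpha\bar g'g^k+\beta\bar h'h^k\ge R(\bar z)^2\qquad\text{for every }k.$$

By (18), the increments of $-\bar g'x^k+\bar h'y^k$ are then at least $R(\bar z)^2-o(1)$. If $R(\bar z)>0$, this sequence tends to infinity, which is incompatible with the existence of a limit point. So $\bar z$ is stationary.

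*Part (b).* Here $\mu>0$, and we may assume that $z^*=0$ and $f(0)=0$. We follow the shifted points $\zeta^k=(x^{k+1},y^k)$.

Write $\zeta=(x,y)$, and now let $(g,h)$ be the gradient at $\zeta$. The next shifted point is $\zeta^+=(x-\alpha d,\ y+\beta h)$, where $d=\nabla_x\hat f(x,y+\beta h)$. By (3),

$$\|d-g\|\le4\beta L\|h\|,\qquad\|h\|\le L\|\zeta\|.$$

Let $V(\zeta)=\|x\|^2/\alpha+\|y\|^2/\beta$. Since $x'g-y'h\ge\mu\|\zeta\|^2$,

$$V(\zeta^+)-V(\zeta)\le(-2\mu+9\beta L^2)\|\zeta\|^2+\alpha\|d\|^2.$$

Smoothness and the inequality $-2g'd\le-\frac32\|d\|^2+2\|d-g\|^2$ give

$$\begin{aligned}
2f(\zeta^+)-2f(\zeta)&\le-2\alpha g'd+2\beta\|h\|^2+L(\alpha^2\|d\|^2+\beta^2\|h\|^2)\\
&\le-\alpha\|d\|^2+3\beta L^2\|\zeta\|^2.
\end{aligned}$$

Hence $W=V+2f$ decreases by at least $(2\mu-12\beta L^2)\|\zeta\|^2\ge\mu\gamma V(\zeta)$. Also $|2f(\zeta)|\le L\|\zeta\|^2\le V(\zeta)/10$, so $0.9V\le W\le1.1V$.

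It follows that $W(\zeta^+)\le(1-\mu\gamma/2)W(\zeta)$. The claim follows from $\|z^k\|^2\le\|\zeta^{k-1}\|^2+\|\zeta^k\|^2$. ■

### Proof of Theorem 3 (Iteration complexity)

Let

$$\tau=\max\Big\{\kappa,\ \min\Big\{\kappa^2,\frac{\sqrt{\rho G}}\mu\Big\}\Big\}.$$

This is within a factor of two of the minimum in the statement.

For the upper bound, take

$$\alpha=\beta=\min\Big\{\frac1{10L},\ \max\Big\{\frac\mu{32L^2},\ \frac1{\sqrt{20\rho G}}\Big\}\Big\}.$$

Theorem 2(a) applies and gives $\|\nabla f(z^k)\|\le e^{-\mu\alpha k/4}G$. Since $1/(\mu\alpha)=O(\tau)$, the upper bound follows.

For the lower bound, fix any $\alpha,\beta>0$. There are three cases.

*Case 1: $\max\{\alpha,\beta\}\ge2/L$.* Take $f=L(x^2-y^2)/2$. Start with gradient norm $G$ on the axis of the player with the larger step. The gradient norm never decreases, so $T=\infty$.

*Case 2: both steps are below $2/L$, and $\gamma\ge\max\{\mu/(cL^2),\sqrt{C/(\rho G)}\}$.* Put $r=\sqrt\gamma\,G$. Then $\alpha\sqrt\beta\,\rho r\ge\gamma^2\rho G\ge C$, so Theorem 1 applies. If $\rho=\infty$, we apply it with a sufficiently large finite value.

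By (4), each of the two terms of $R^2$ is at least $r^2/3$ on the cycle. So $G/\sqrt3\le\|\nabla f\|\le G$ there. As $\varepsilon\le1/2$, again $T=\infty$.

*Case 3: all other steps.* Now $1/(\mu\gamma)$ is at least an absolute constant times $\tau$, and $\mu\gamma\le2/\kappa\le1/2$. Take $f=\mu(x^2-y^2)/2$. Start with gradient norm $G$ on the axis of the player with the smaller step. Then

$$\|\nabla f(z^k)\|=(1-\mu\gamma)^kG\ge e^{-2\mu\gamma k}G,$$

so $T\ge\log(1/\varepsilon)/(2\mu\gamma)$. ■

### Proof of Theorem 4 (Threshold for CGD)

*Part (a).* We use the notation of Lemma 2. By (6), $\alpha g=-p-\alpha Mq$ and $\alpha h=q-\alpha M'p$. The cross terms cancel when we square and add, leaving

$$\alpha^2\|\nabla f(z)\|^2=\|p\|^2+\|q\|^2+\alpha^2J,\qquad J=\|Mq\|^2+\|M'p\|^2.\tag{19}$$

In particular, the hypothesis at the current point gives $8\alpha\rho\|(p,q)\|\le1$.

Since $\Delta g=Mq+a_x-e_x$ and $\Delta h=M'p+a_y-e_y$, expanding the squares gives

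$$\alpha\big(\|\nabla f(z^+)\|^2-\|\nabla f(z)\|^2\big)=-2\Gamma-\alpha J+\alpha\|a_x-e_x\|^2+\alpha\|a_y-e_y\|^2.$$

By Lemma 2, the last two terms sum to at most

$$4\alpha L(D_3+D_4)+8\alpha\rho\|(p,q)\|(D_1+D_2)\le\Gamma.$$

Finally, $\Gamma\ge\mu\|(p,q)\|^2$ and $\alpha\mu\le1$, so (19) gives $\Gamma+\alpha J\ge\mu\alpha^2\|\nabla f(z)\|^2$. This proves the contraction for one step, and induction completes the argument.

*Part (b).* Set $\beta=\alpha$, and define $N,\theta,\omega,\ell,K,\delta,Q$ as in Step 1 of the proof of Theorem 1. Now let

$$\nu=\frac{1-\cos\theta}\alpha,\qquad b=\frac{\sin\theta}\alpha,\qquad X=\frac1\theta,\qquad Y=-\frac i\theta.$$

Define

$$\begin{aligned}
U(\xi,\eta)&=Q(\xi)-Q(\eta)-b\langle\xi,\eta\rangle\,\chi(|\xi|/\delta)\,\chi(|\eta|/\delta),\\
f_0(x,y)&=\frac\nu2(|x|^2-|y|^2)+b\langle x,y\rangle+\sum_{k=0}^{N-1}U(\omega^{-k}x-X,\ \omega^{-k}y-Y).
\end{aligned}$$

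For small $\epsilon_0$, the discs of radius $1/3$ around the points $\omega^kX$ are disjoint, as are those around the points $\omega^kY$. Also $\nu\ge\alpha\ell^2/3$.

The last term of $U$ has Hessian $O(\ell)$, which is at most $K$ for large $K_0$. It is supported where both $Q$ terms have curvature $K$. With (7) and Lemma 1, this gives

$$f_0\in\mathcal F(\alpha\ell^2/4,\ C_1\ell,\ C_1/\alpha).$$

At $z^k=(\omega^kX,\omega^kY)$, the mixed Hessian of $f_0$ is zero and its gradient is that of the quadratic part. So (6) reduces to

$$x^+=x\cos\theta-y\sin\theta,\qquad y^+=y\cos\theta+x\sin\theta.$$

Since $y=-ix$ at these points, the step sends $z^k$ to $z^{k+1}$.

The gradient norm on this orbit is $\sqrt2\,|\omega-1|/(\alpha\theta)\le2/\alpha$. Rescale as in Step 5 so that it equals $G$. The Lipschitz constant of the Hessian becomes at most $2C_1/(\alpha^2G)$. Taking $\epsilon_0\le1/C_1$, $c=\epsilon_0^2/16$ and $C=2C_1$ finishes the proof. ■
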